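# Anytime Exploration using Confidence Information: A Counterexample, a Repair, and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Jun and Nowak (2016), which bounds the probability that AT-LUCB misidentifies the top $m$ arms of a multi-armed bandit. The theorem is false as stated, so it has no proof at full strength. On a three-armed instance, the error probability decays only polynomially in time. We show that the full statement, with its original constants, holds once one line of the sampling rule is changed. The proof consists of two short lemmas and a calculation, and its only outside ingredient is Hoeffding's inequality. For the unchanged algorithm, the same lemmas give the claimed bound up to an additive polynomial term, and we determine the best exponent of that term.

## 1. Introduction

We study anytime identification of the top $m$ among $n>m$ arms. Arm $a$ pays i.i.d. rewards in $[0,1]$ with mean $\mu_a$, where $\mu_1\ge\dots\ge\mu_m>\mu_{m+1}\ge\dots\ge\mu_n$. After each time step $t$, the learner recommends a set $J(t)$ of $m$ arms. Given a tolerance $\epsilon\ge0$, it errs if $J(t)\not\subseteq J^\star_\epsilon:=\{a:\mu_a\ge\mu_m-\epsilon\}$. Let $\Delta_a:=\mu_a-\mu_{m+1}$ for $a\le m$ and $\Delta_a:=\mu_m-\mu_a$ for $a>m$. Writing $\vee$ for the maximum, the hardness is
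$$H:=\sum_{a=1}^n(\Delta_a\vee\tfrac\epsilon2)^{-2}.$$

AT-LUCB (Jun & Nowak, 2016) runs LUCB (Kalyanakrishnan et al., 2012) in stages with geometrically decreasing failure rates $\delta_s$. Its published guarantee is an error probability of at most $2\delta_s$ after an explicit number $T_s^*=O(s^2)$ of steps. The argument for it is an induction over stages on three interdependent statements, supported by supplementary lemmas and the earlier analysis of LUCB.

We refute this guarantee and prove the two replacements in Table 1. The second concerns a modified algorithm, AT-LUCB+, which keeps the stage rule, the recommendation rule, and the two pulls per step.

| Algorithm | Error bound for $t\ge T_s^*$ | Status |
|---|---|---|
| AT-LUCB | $2\delta_s$ | false (Theorem 1) |
| AT-LUCB | $\delta_s/7+26\delta_1/t^3$ | Theorem 2(i) |
| AT-LUCB+ | $2\delta_s$ | Theorem 2(ii) |

*Table 1. The published guarantee and its replacements*

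The closest earlier work is Balagopalan et al. (2025). In a footnote, they question the analysis of AT-LUCB and suggest that its Lemmas 7 and 8 are false. They also prove that two other fixed-confidence algorithms can fail to stop. We show that the theorem itself fails. The mechanism, in which tied or nearly tied arms starve an underestimated best arm, appears in their experiments and in Komiyama et al. (2022, Appendix C).

Our positive results also build on known ideas. Bounding a stopping time by counting pulls of undersampled arms is standard (Kalyanakrishnan et al., 2012; Jourdan et al., 2023). Lemma 2 is a variant of inequalities of Gabillon et al. (2012) and Réda et al. (2021), for which we give a pigeonhole proof. The repair tries geometrically spaced values of $\ln(1/\delta)$, as do the FC2FB and FC2AT reductions of Balagopalan et al. (2026). Those reductions restart a base algorithm and obtain faster asymptotic decay for best-arm identification. We instead interleave the values within one run, in the manner of universal search (Levin, 1973), in order to recover the exact statement of Jun and Nowak.

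## 2. AT-LUCB and AT-LUCB+ Algorithms

Fix $\delta_1\in(0,n]$ and $\alpha\in(0,1)$. This includes all parameters that Jun and Nowak allow. Let $\delta_s:=\delta_1\alpha^{s-1}$ and $k_1:=5/4$. We index confidence bounds by a *level* $b>0$. The level of stage $s$ at time $t$ is
$$b_s(t):=\ln\frac{k_1nt^4}{\delta_s},$$
which increases in both $s$ and $t$.

**Key Quantities**

- $\bar X_{a,u}$ is the average of the first $u$ rewards of arm $a$. We regard all rewards as drawn in advance.
- $u_a^t$ is the number of pulls of arm $a$ before step $t$, and $\hat\mu_a^t:=\bar X_{a,u_a^t}$.
- $L_a^t(b):=\hat\mu_a^t-\sqrt{b/(2u_a^t)}$ and $U_a^t(b):=\hat\mu_a^t+\sqrt{b/(2u_a^t)}$.
- $\mathrm{High}^t$ is the set of $m$ arms with the largest $\hat\mu_a^t$.
- $h^t(b)$ minimizes $L_a^t(b)$ over $\mathrm{High}^t$, and $\ell^t(b)$ maximizes $U_a^t(b)$ over the other arms.
- $\mathrm{Gap}^t(b):=U^t_{\ell^t(b)}(b)-L^t_{h^t(b)}(b)$.

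Ties are broken arbitrarily. An unpulled arm has an arbitrary empirical mean and infinite confidence width. While such an arm exists, the gap is infinite and one of $h^t(b),\ell^t(b)$ is unpulled. In all cases, $\mathrm{Gap}^t(b)$ is nondecreasing in $b$ and tends to infinity with $b$.

**Algorithm 1** (with a deterministic floor $f$). Set $S(0)=1$. For $t=1,2,\dots$:

1. Set $S(t)=\min\{s\ge S(t-1):\mathrm{Gap}^t(b_s(t))\ge\epsilon\}$.
2. If $S(t)>S(t-1)$ or $S(t)=1$, recommend $J(t)=\mathrm{High}^t$. Otherwise recommend $J(t)=J(t-1)$.
3. Pull $h^t(b)$ and $\ell^t(b)$, where $b=b_{S(t)}(t)\vee f(t)$.

**AT-LUCB** is the case $f=b_1$, in which the floor has no effect. (The published pseudocode has a maximum in line 1, taken over an unbounded set. We read it as a minimum. Our counterexample never changes stage, so it does not depend on this reading.)

**AT-LUCB+** is the case
$$f(t):=4\rho(t)\ln\frac{5nt}{\delta_1},$$
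where $\rho(t)=1,2,1,4,1,2,1,8,\dots$ is the largest power of two dividing $t$.

**Main results** Define
$$\lambda_s:=\ln\frac{15nH}{\delta_s},\qquad r_s:=4\vee\frac{\lambda_s}{\lambda_1},\qquad T_s^*:=\big\lceil24r_sH(\lambda_s+\ln r_s)\big\rceil .$$
These are exactly the times $T_s^*$ of Jun and Nowak, who write $1/(1-\gamma_s^*)$ for $r_s$. Their Theorem 1 asserts that AT-LUCB satisfies
$$\mathbb P(J(t)\not\subseteq J_\epsilon^\star)\le2\delta_s\qquad\text{for all }s\ge1\text{ and }T_s^*\le t<T_{s+1}^*.\tag{1}$$

**Theorem 1.** *Let $n=3$ and $m=1$. Let arm 1 be Bernoulli$(3/4)$, and let arms 2 and 3 always pay $1/2$. For all $t\ge17$ and $0\le\epsilon\le t^{-1/2}$, AT-LUCB satisfies*
$$\mathbb P(J(t)\not\subseteq J_\epsilon^\star)\ge\frac{\delta_1^3}{211\,t^{12}}.$$
*Consequently, (1) is false for every choice of $\delta_1$ and $\alpha$.*

**Theorem 2.** *On every instance, for all $\epsilon\ge0$, $s\ge1$ and $t\ge T_s^*$:*

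*(i) AT-LUCB satisfies $\mathbb P(J(t)\not\subseteq J_\epsilon^\star)\le\delta_s/7+26\delta_1/t^3$.*

*(ii) AT-LUCB+ satisfies $\mathbb P(J(t)\not\subseteq J_\epsilon^\star)\le2\delta_s$.*

Part (ii) gives all of (1) for the repaired algorithm. Part (i) gives (1) for the original algorithm whenever $\delta_s\ge14\delta_1/t^3$.

The idea of the proof is to count only those steps at which the floor alone makes the confidence bounds valid. These steps form a deterministic set, so we need neither induction over stages nor conditioning on the random stage.

The last result identifies the worst-case polynomial rate of the original algorithm. Neither theorem depends on it.

**Proposition 1.** *On every fixed instance, AT-LUCB has error probability $O(t^{-4}\ln^2t)$. For every $\eta>0$, there is an instance on which its error probability with $\epsilon=0$ is at least $t^{-4-\eta}$ for all large $t$.*

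## 3. Proof of Theorem 1

We show that $O(\ln t)$ unlucky rewards keep AT-LUCB in its first stage through time $t$.

**Lemma 1.** *Let $n=3$ and $m=1$, and let arms 2 and 3 always pay $c<\mu_1$. Fix $t\ge3$, $\epsilon\le t^{-1/2}$ and $\theta\in(0,1/2]$, and put $N:=\lceil b_1(t)/(2\theta^2)\rceil$. If $\bar X_{1,u}\le c-\theta$ for all $1\le u\le N$, then AT-LUCB has $S(t)=1$ and $1\notin J(t)$.*

*Proof.* Some arm is unpulled at the start of steps 1 and 2, so $S(2)=1$. After these steps every arm has been pulled, and $u_1^3\le2\le N$.

Let $3\le\tau\le t$, and assume that $S(\tau-1)=1$ and $u_1^\tau\le N$. Then $\hat\mu_1^\tau<c$, so $\mathrm{High}^\tau$ is $\{2\}$ or $\{3\}$. By symmetry, take it to be $\{2\}$. At level $b=b_1(\tau)\ge1$,
$$\mathrm{Gap}^\tau(b)\ge U_3^\tau(b)-L_2^\tau(b)\ge\sqrt{2/\tau}>\epsilon .$$
Hence $S(\tau)=1$ and $J(\tau)=\{2\}$. If $u_1^\tau=N$, then $U_1^\tau(b)\le(c-\theta)+\theta<U_3^\tau(b)$, so arm 1 is not pulled. Thus $u_1^{\tau+1}\le N$, and the lemma follows by induction on $\tau$. □

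For the instance of Theorem 1, take $c=\theta=1/2$. The hypothesis of Lemma 1 holds when the first $N\le2b_1(t)+1$ rewards of arm 1 are zero. This has probability
$$4^{-N}\ge\frac14e^{-3b_1(t)}=\frac14\left(\frac{4\delta_1}{15t^4}\right)^3\ge\frac{\delta_1^3}{211\,t^{12}}.$$
Since $\epsilon<1/4$, we have $J_\epsilon^\star=\{1\}$, which proves the lower bound.

Here $H=48$ and $T_s^*=O(s^2)$. At $t=T_s^*$, the error probability is therefore $\Omega(s^{-24})$. For large $s$, this exceeds $2\delta_s=2\delta_1\alpha^{s-1}$. □

For example, let $\epsilon=0$, $\delta_1=\alpha=1/2$ and $s=400$. Then $T_s^*<1.2\cdot10^7$, and the error probability at that time exceeds $10^{-89}$, whereas $2\delta_s<10^{-120}$. Events this rare do not affect the experimental findings of Jun and Nowak.

**Where the published argument fails** Step 2 in the proof of their Lemma 2 concerns the event that some confidence interval lies on the wrong side of $(\mu_m+\mu_{m+1})/2$. It bounds the probability of this event by $\delta_1/(k_1t^3)$ *conditionally on* $S(t)\le d$, and then multiplies by $\mathbb P(S(t)\le d)$. Concentration does not justify this conditional bound. As Lemma 1 illustrates, the rewards that invalidate an interval can be the same rewards that delay the stage.

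## 4. Proof of Theorem 2

We use Hoeffding's (1963) inequality in the form
$$\mathbb P\Big(|\bar X_{a,u}-\mu_a|>\sqrt{g/(2u)}\Big)\le2e^{-g}\qquad(u\ge1,\ g>0).\tag{2}$$
The first lemma is deterministic. It says that if the estimates are accurate and the gap is still open, then one of the two selected arms has few samples.

**Lemma 2.** *Fix a step, omitted from the notation, and levels $b\ge g>0$. Suppose that $\mathrm{Gap}(b)\ge\epsilon$ and that $|\hat\mu_i-\mu_i|\le\sqrt{g/(2u_i)}$ for every arm $i$ with $u_i\ge1$. Then the less sampled arm $a$ among $h:=h(b)$ and $\ell:=\ell(b)$ satisfies*
$$u_a\le4(b+g)(\Delta_a\vee\tfrac\epsilon2)^{-2}.$$

*Proof.* If some arm is unpulled, then $u_a=0$. Otherwise put $w_i:=\sqrt{b/(2u_i)}$ and $d_i:=\sqrt{g/(2u_i)}\le w_i$. The intervals
$$[L_h,\ \hat\mu_h+d_h]\ni\mu_h\qquad\text{and}\qquad[\hat\mu_\ell-d_\ell,\ U_\ell]\ni\mu_\ell$$
intersect, because $L_h\le U_\ell$ and $\hat\mu_\ell\le\hat\mu_h$. Their union is thus an interval $I$ of length at most $2(w_a+d_a)$.

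Every $i\in\mathrm{High}$ has $\mu_i\ge L_i\ge L_h$. Together with $\ell$, this gives $m+1$ arms with mean at least $\min I$, so $\mu_{m+1}\ge\min I$. Every $i\notin\mathrm{High}$ has $\mu_i\le U_i\le U_\ell$. Together with $h$, this gives $n-m+1$ arms with mean at most $\max I$, so $\mu_m\le\max I$.

Hence $I$ contains $\mu_m$ and $\mu_{m+1}$, as well as $\mu_a$, $L_h$ and $U_\ell$. Its length is therefore at least $\Delta_a\vee\epsilon$, and
$$(\Delta_a\vee\epsilon)^2\le4(w_a+d_a)^2\le8(w_a^2+d_a^2)=4(b+g)/u_a.\qquad\square$$

The second lemma turns this into an error bound for any floor.

**Lemma 3.** *Fix integers $s,T\ge1$ and levels $0<g\le B$ with $b_s(T)\le B$. Suppose that more than $4H(B+g)+n$ steps $\tau\le T$ satisfy $g\le f(\tau)\le B$. Then, for all $t\ge T$,*
$$\mathbb P(J(t)\not\subseteq J_\epsilon^\star)\le\delta_s/7+2nTe^{-g}.$$

*Proof.* Define
$$\begin{aligned}
\mathcal A&:=\Big\{|\bar X_{a,u}-\mu_a|\le\sqrt{g/(2u)}\ \text{ for all }a\text{ and }1\le u\le T\Big\},\\
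\mathcal C&:=\Big\{|\bar X_{a,u}-\mu_a|\le\sqrt{b_s(u+1)/(2u)}\ \text{ for all }a\text{ and }u\ge1\Big\}.
\end{aligned}$$
By (2), $\mathbb P(\neg\mathcal A)\le2nTe^{-g}$ and $\mathbb P(\neg\mathcal C)\le\frac85\delta_s\sum_{v\ge2}v^{-4}<\delta_s/7$. We show that $J(t)\subseteq J_\epsilon^\star$ on $\mathcal A\cap\mathcal C$.

**Step 1: on $\mathcal A$, we have $S(T)>s$.** Suppose that $S(T)\le s$, and let $\tau\le T$ satisfy $g\le f(\tau)\le B$. The level $b=b_{S(\tau)}(\tau)\vee f(\tau)$ lies in $[g,B]$. Line 1 of the algorithm and the monotonicity of the gap give $\mathrm{Gap}^\tau(b)\ge\epsilon$. By Lemma 2, step $\tau$ pulls an arm $a$ with
$$u_a^\tau\le4(B+g)(\Delta_a\vee\tfrac\epsilon2)^{-2}.$$
Each pull raises the count of $a$, so this happens at most $4(B+g)(\Delta_a\vee\frac\epsilon2)^{-2}+1$ times for that arm. Summing over arms leaves at most $4H(B+g)+n$ such steps, a contradiction.

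**Step 2: on $\mathcal C$, if $S(t)>s$ then $J(t)\subseteq J_\epsilon^\star$.** Let $\tau\le t$ be the last step at which the stage increased, so that $J(t)=\mathrm{High}^\tau$. Since $S(\tau)-1\ge s$, minimality in line 1 gives
$$\mathrm{Gap}^\tau(b_s(\tau))\le\mathrm{Gap}^\tau(b_{S(\tau)-1}(\tau))<\epsilon .$$
No arm is pulled twice in one step, so $u_a^\tau+1\le\tau$. On $\mathcal C$, every confidence interval at level $b_s(\tau)$ therefore contains its mean. It follows that $\mu_j-\mu_a<\epsilon$ for all $a\in J(t)$ and $j\notin J(t)$. Either $J(t)=\{1,\dots,m\}$, or some $j\le m$ lies outside $J(t)$. In both cases, every $a\in J(t)$ has $\mu_a\ge\mu_m-\epsilon$. □

It remains to check the constants. The theorem is trivial for $\epsilon\ge1$, so assume $\epsilon<1$. Then $H\ge n\ge2$. Write
$$T:=T_s^*,\quad r:=r_s,\quad\Lambda:=\lambda_s+\ln r,\quad x:=\ln\frac{k_1nT}{\delta_s},\quad y:=\ln\frac{k_1nT}{\delta_1}.$$
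Since $\delta_s\le\delta_1\le n$, we have $\Lambda\ge\ln120>4.78$ and $24rH\Lambda\le T\le25rH\Lambda$. We use three estimates:
$$7<y\le x\le ry,\qquad x\le\Lambda+\ln\frac{25\Lambda}{12}\le1.5\Lambda,\qquad b_s(T)\le x+3y-\tfrac12.\tag{3}$$
For the first, note that $y\ge\ln(k_1T)>7$, that $\lambda_s\le r\lambda_1$, and that $x-\lambda_s=y-\lambda_1=\ln\frac{T}{12H}\ge0$. The second follows from $T\le25rH\Lambda$ and $\Lambda>4.78$. The third follows from $b_s(T)=x+3\ln T$ and $\ln T\le y-\ln k_1$.

**Proof of (i).** Apply Lemma 3 with horizon $t$, $g=b_1(t/2)$ and $B=b_s(t)$. Every step $\tau\in[t/2,t]$ has $g\le f(\tau)\le B$, and there are more than $t/2$ such steps. It thus suffices that
$$H(8b_s(t)+1)\le t/2.$$
At $t=T$, (3) bounds the left side by $32Hx\le48H\Lambda\le T/2$. The inequality persists for $t\ge T$, since $(8b_s(t)+1)/t$ is decreasing there. Finally, $2nte^{-g}=25.6\,\delta_1/t^3$. □

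**Proof of (ii).** We apply Lemma 3 with horizon $T$ and $g=x$. Its bound is then $\delta_s/7+1.6\delta_s<2\delta_s$, so we only need to find a suitable $B$.

Let $p\in\{1,2,4,\dots\}$ be smallest with $4py\ge x$. For $\tau\in[T/4,T]$,
$$y\le\ln(5n\tau/\delta_1)\le y+\ln4\le1.2y.$$
The steps in this range with $\rho(\tau)=p$ therefore satisfy $x\le f(\tau)\le4.8py$. They are the steps with $\tau\equiv p\pmod{2p}$, so their number exceeds $3T/(8p)-1\ge9rH\Lambda/p-1$. Since $n+1\le2H$, it suffices to find $B$ with
$$B\ge(4.8py)\vee(x+3y)\qquad\text{and}\qquad4(B+x)+2\le9r\Lambda/p.$$

**Case (a): $p=1$.** Take $B=4.8x$. The first condition holds because $y\le x$. For the second,
$$23.2x+2\le34.8\Lambda+2\le36\Lambda\le9r\Lambda .$$

**Case (b): $p\ge2$.** Minimality of $p$ gives $2py<x\le ry$. Hence $r/p>2$, and $B=2.4x$ meets the first condition. Also $x>4y>28$, so (3) gives $\Lambda>18$ and then $x\le\Lambda+\ln(25\Lambda/12)\le1.25\Lambda$. Therefore
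$$13.6x+2\le17\Lambda+2\le18\Lambda\le9r\Lambda/p.\qquad\square$$

## 5. Proof of Proposition 1

**Upper bound.** We sharpen the estimate of $\mathbb P(\neg\mathcal A)$ in the proof of Theorem 2(i) by the usual peeling argument (see, e.g., Garivier & Cappé, 2011). Hoeffding's (1963) maximal inequality states that, for $z>0$,
$$\mathbb P\Big(\max_{1\le u\le v}u|\bar X_{a,u}-\mu_a|\ge z\Big)\le2e^{-2z^2/v}.$$
Split $1\le u\le t$ into the blocks $e^{j/g}\le u<e^{(j+1)/g}$ for $0\le j\le g\ln t$. On block $j$, take $z^2=ge^{j/g}/2$ and $v=e^{(j+1)/g}$. A given arm then violates $\mathcal A$ on that block with probability at most $2\exp(-ge^{-1/g})\le2e^{1-g}$. With $g=b_1(t/2)$,
$$\mathbb P(\neg\mathcal A)\le2n(1+g\ln t)e^{1-g}=O(t^{-4}\ln^2t).$$
Choose the least $s$ with $\delta_s\le t^{-4}$. Then $T_s^*=O(\ln^2t)$, so $T_s^*\le t$ for large $t$. The error probability is at most $\delta_s/7+\mathbb P(\neg\mathcal A)$, as required.

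**Lower bound.** Fix $\theta\in(0,1/4]$. In Lemma 1, let arm 1 be Bernoulli$(1/2)$ and let $c=1/2-\theta^2$. Put $K:=\lfloor(c-\theta)N\rfloor$.

Every binary string of length $N$ with $K$ ones has a cyclic shift whose running averages are all at most $K/N$. To obtain it, subtract $K/N$ from each entry and start just after a maximum of the partial sums. This is the classical cycle-lemma argument (cf. Spitzer, 1956). The hypothesis of Lemma 1 therefore holds with probability at least
$$\frac1N\binom NK2^{-N}=\exp\big(-N\,\mathrm{kl}(K/N,\tfrac12)-O(\ln N)\big),$$
by Stirling's formula, where $\mathrm{kl}$ is the Bernoulli relative entropy.

As $t\to\infty$, we have $N\sim2\theta^{-2}\ln t$ and $K/N\to\frac12-\theta-\theta^2$. The error probability is thus at least $t^{-\kappa(\theta)-o(1)}$, where
$$\kappa(\theta):=2\theta^{-2}\,\mathrm{kl}\big(\tfrac12-\theta-\theta^2,\tfrac12\big).$$
Since $\mathrm{kl}(\frac12-z,\frac12)=2z^2+O(z^4)$, we have $\kappa(\theta)\to4$ as $\theta\to0$. Choosing $\theta$ with $\kappa(\theta)<4+\eta$ completes the proof. □

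## References

Balagopalan, K., Nguyen, T. N., Zhao, Y., and Jun, K.-S. Fixing the loose brake: Exponential-tailed stopping time in best arm identification. In *ICML*, 2025. arXiv:2411.01808.

Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H., and Jun, K.-S. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. In *ICML*, 2026. arXiv:2602.03972.

Gabillon, V., Ghavamzadeh, M., and Lazaric, A. Best arm identification: A unified approach to fixed budget and fixed confidence. In *NIPS*, 2012.

Garivier, A. and Cappé, O. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *COLT*, 2011.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Jourdan, M., Degenne, R., and Kaufmann, E. An ε-best-arm identification algorithm for fixed-confidence and beyond. In *NeurIPS*, 2023. arXiv:2305.16041.

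Jun, K.-S. and Nowak, R. Anytime exploration for multi-armed bandits using confidence information. In *ICML*, pp. 974–982, 2016.

Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. In *ICML*, pp. 655–662, 2012.

Komiyama, J., Tsuchiya, T., and Honda, J. Minimax optimal algorithms for fixed-budget best arm identification. In *NeurIPS*, 2022. arXiv:2206.04646.

Levin, L. A. Universal sequential search problems. *Problems of Information Transmission*, 9(3):265–266, 1973.

Réda, C., Kaufmann, E., and Delahaye-Duriez, A. Top-m identification for linear bandits. In *AISTATS*, 2021. arXiv:2103.10070.

Spitzer, F. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82:323–339, 1956.
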